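\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:}\ }{\ $\Box$\par\medskip}

\newcommand{\E}{$\mathcal{E}$}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\True}{\mathit{True}}
\newcommand{\False}{\mathit{False}}
\newcommand{\EQ}{\mathit{EQ}_L}
\newcommand{\Eqn}{\mathit{Eqn}_L}
\newcommand{\Sub}{\mathit{Sub}_L^{\bot}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\range}{\mathit{range}}
\newcommand{\soln}{\mathit{soln}}
\newcommand{\inst}{\mathit{inst}}

\begin{document}

\title{Existential Equations and Finite Substitutions:\\
A Short Proof of the Isomorphism Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Komara: modulo
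equivalence, existentially quantified systems of equations under the free
equality axioms and finite substitutions with a bottom element adjoined form
isomorphic complete lattices. We solve a system by choosing a substitution with
as few variables as possible. We compare substitutions by testing one valuation
in the term algebra. Finally, we obtain completeness by counting symbols. The
proof uses no solved forms, no rewriting algorithm and no difference sets.
\end{abstract}

\section{Introduction}

In this note we reprove the isomorphism between two descriptions of answers in
logic programming. One description is an \E-formula, that is, a formula built
from equations and propositional constants by $\wedge$ and $\exists$. Such
formulas are ordered by implication under the free equality axioms. The other
is a finite substitution, and these are ordered by instantiation. Komara
\cite[Theorem~5.13]{K1} showed that the two orders give isomorphic complete
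lattices, once equivalent objects are identified and a bottom element is added
to the substitutions. The result is applied in \cite{K2}. Our aim is to prove it
in full from the definitions.

The theorem extends the quantifier-free theory of Eder \cite{Eder} and of
Lassez, Maher and Marriott \cite{LMM}. Existentially quantified equations also
serve as a semantic domain in \cite{MSJ}. Amato and Scozzari \cite{AS} prove a
related isomorphism between two complete lattices of substitutions, in which
each element carries a set of variables of interest.

The proof in \cite{K1} first brings formulas to solved form by an algorithm with
twelve rules, whose termination is referred to \cite{LMM}. It then compares
solved forms through their eliminable variables and difference sets, bounds the
number of generalizations of a formula, and makes a second difference-set
analysis for substitutions. That route yields further results, on queries with
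atoms and on testing the order in any one non-trivial model, which we do not
treat. For the isomorphism theorem, three short lemmas replace all of it. Each
adapts a classical idea, credited where it is used; our contribution is the
resulting proof.

Section~\ref{sc:def} fixes the definitions. In Section~\ref{sc:solve} we show
that \E-formulas and substitutions describe the same sets of valuations
(Lemma~\ref{lm:rep}). In Section~\ref{sc:order} we identify the order of
substitutions with inclusion of these sets (Lemma~\ref{lm:order}) and attach to
each substitution a weight (Lemma~\ref{lm:weight}). The last section derives the
isomorphism and completeness (Theorem~\ref{th:main}).

\section{Notation and definitions}\label{sc:def}

The definitions below are those of \cite{K1}, with the term algebra added. The
assumption made there that the language has a constant will not be needed.

\paragraph{Syntax}
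Fix a first order language $L$ with a denumerable set $\Var$ of variables.
Constants count as function symbols of arity $0$. Syntactic identity is written
$\equiv$, and $\|t\|$ is the number of occurrences of variables and function
symbols in the term $t$. The set $\Eqn$ of \emph{\E-formulas} is generated from
$\True$, $\False$ and the equations $s=t$ by $\wedge$ and $\exists$. An empty
conjunction stands for $\True$. The theory $\EQ$ consists of Clark's \emph{free
equality axioms} \cite{Clark}:
\begin{enumerate}
\item[(a)] $f(x_1,\dots,x_n)=f(y_1,\dots,y_n)\leftrightarrow
  x_1=y_1\wedge\dots\wedge x_n=y_n$;
\item[(b)] $\neg\,(f(x_1,\dots,x_n)=f'(y_1,\dots,y_m))$, for distinct symbols
  $f$ and $f'$;
\item[(c)] $\neg\,(x=t)$, whenever $x$ occurs in $t$ and $x\not\equiv t$.
\end{enumerate}

\paragraph{Semantics}
A \emph{model} $J$ is a non-empty set with an interpretation of the function
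symbols that satisfies $\EQ$, equality being read as identity. A
\emph{$J$-valuation} is a map from $\Var$ to $J$; it extends homomorphically to
terms. The valuations satisfying $E$ are its \emph{solutions}, and they form the
set $\soln_J(E)$. We call $E$ \emph{consistent} if it has a solution in some
model. We write $E\preceq E'$ for $\EQ\models E\rightarrow E'$. Thus
\[
  E\preceq E' \quad\text{iff}\quad
  \soln_J(E)\subseteq\soln_J(E')\ \text{for every model } J.
\]

The \emph{term algebra} $T$ consists of all terms, including those with
variables, and each function symbol acts by forming terms. It is a model. Axioms
(a) and (b) hold because terms parse uniquely, and (c) holds because a term
differs from its proper subterms.

\paragraph{Finite substitutions}
A \emph{substitution} $\sigma$ over a finite set $\dom(\sigma)\subseteq\Var$
assigns a term $\sigma(x)$ to each $x$ in that set. The variables occurring in
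these terms form $\range(\sigma)$. We write $\varepsilon$ for the substitution
over $\emptyset$ and $\sigma|X$ for the restriction of $\sigma$ to $X$. If all
variables of $t$ lie in $\dom(\sigma)$, then $t\sigma$ is the result of
replacing each $x$ by $\sigma(x)$ simultaneously. If
$\range(\theta)\subseteq\dom(\tau)$, then $\theta\tau$ is the substitution
$x\mapsto\theta(x)\tau$ over $\dom(\theta)$.

An extension $\sigma'$ of $\sigma$ is \emph{regular} if it sends the members of
$\dom(\sigma')\setminus\dom(\sigma)$ to distinct variables outside
$\range(\sigma)$. Since $\Var$ is infinite, $\sigma$ has a regular extension
over every finite superset of its domain. We write $\sigma\preceq\theta$ if
\begin{equation}\label{eq:order}
  \sigma'=\theta'\tau
\end{equation}
for some substitution $\tau$ and some regular extensions $\sigma'$ of $\sigma$
and $\theta'$ of $\theta$ over a common domain. The set $\Sub$ consists of the
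substitutions and a new element $\bot$ placed strictly below all of them. On
both $\Eqn$ and $\Sub$, the symbol $\approx$ means that $\preceq$ holds in both
directions.

A $J$-valuation $h$ is an \emph{instance} of $\sigma$, with \emph{witness} $g$,
if $g$ is a $J$-valuation and $h(x)=g(\sigma(x))$ for all $x\in\dom(\sigma)$. In
that case
\begin{equation}\label{eq:eval}
  h(t)=g(t\sigma)\quad\text{for every term $t$ with variables in }\dom(\sigma).
\end{equation}
The instances form the non-empty set $\inst_J(\sigma)$, and we put
$\inst_J(\bot)=\emptyset$. We say that $\sigma\in\Sub$ \emph{represents} $E$ if
$\inst_J(\sigma)=\soln_J(E)$ for every model $J$.

\section{Solving \E-formulas}\label{sc:solve}

We express the variables of a system through as few variables as possible, and
find that no relation among the latter remains. The elimination step in the
proof is Robinson's \cite{Robinson}, used once against a minimal choice. The
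claim it establishes is a form of the fact that models of $\EQ$ are locally free
(see Mal'cev \cite{Malcev}).

\begin{lemma}\label{lm:rep}
Every \E-formula is represented by an element of $\Sub$, and every element of
$\Sub$ represents an \E-formula.
\end{lemma}

\begin{proof}
An inconsistent formula is represented by $\bot$. Let $E$ be consistent, so that
$\False$ does not occur in it. After renaming bound variables and moving the
quantifiers to the front, we may assume $E\equiv(\exists\bar y)D$, where $D$ is
a consistent conjunction of equations. Let $Z$ be the set of variables of $D$,
and write $s\sim t$ for $\EQ\models D\rightarrow s=t$. This relation is a
congruence on terms.

Consider the substitutions $\gamma$ over $Z$ such that $z\sim\gamma(z)$ for all
$z\in Z$; the identity on $Z$ is one of them. Choose one for which
$Y=\range(\gamma)$ has the fewest elements. We claim that
\begin{equation}\label{eq:free}
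  s\sim t \ \text{ implies }\ s\equiv t,
  \quad\text{for terms $s,t$ with variables in } Y.
\end{equation}
Otherwise take a counterexample with $\|s\|+\|t\|$ least. Suppose that neither
term is a variable. As $D$ is consistent, they have the same outermost symbol by
(b). Then by (a) some pair of corresponding arguments is a smaller
counterexample. So one of the terms, say $s$, is a variable $y\in Y$. By (c) and
consistency, $y$ does not occur in $t$. Replacing $y$ by $t$ in the values of
$\gamma$ preserves the conditions $z\sim\gamma(z)$ and puts the range inside
$Y\setminus\{y\}$. This contradicts the choice of $\gamma$ and proves
(\ref{eq:free}).

For each equation $s=t$ of $D$ we have $s\gamma\sim s\sim t\sim t\gamma$, and
hence $s\gamma\equiv t\gamma$. By (\ref{eq:eval}), every instance of $\gamma$
therefore solves $D$. Conversely, a solution $h$ of $D$ in a model satisfies
$h(z)=h(\gamma(z))$ for $z\in Z$, so it is an instance of $\gamma$ with itself
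as witness. Thus $\gamma$ represents $D$.

Let $X$ consist of the variables of $Z$ not in $\bar y$. A valuation solves $E$
iff it agrees on $X$ with a solution of $D$, that is, with an instance of
$\gamma$. This says exactly that it is an instance of $\gamma|X$. So $\gamma|X$
represents $E$.

For the second assertion, $\bot$ represents $\False$. Given a substitution
$\sigma$ over $\{x_1,\dots,x_n\}$, rename the variables of $\range(\sigma)$
injectively to variables $\bar z$ outside $\dom(\sigma)$, and let $s_i$ be the
renamed $\sigma(x_i)$. By the definition of an instance, $\sigma$ represents
$(\exists\bar z)(x_1=s_1\wedge\dots\wedge x_n=s_n)$.
\end{proof}

\section{The order of substitutions}\label{sc:order}

A substitution can be read as a valuation in $T$, and this one valuation decides
which substitutions lie above it. The idea is that of the canonical database of
Chandra and Merlin \cite{CM}.

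\begin{lemma}\label{lm:order}
For $\sigma,\theta\in\Sub$, we have $\sigma\preceq\theta$ iff
$\inst_J(\sigma)\subseteq\inst_J(\theta)$ for every model $J$. In particular,
$\preceq$ is a preorder on $\Sub$.
\end{lemma}

\begin{proof}
The cases involving $\bot$ are immediate, so let $\sigma$ and $\theta$ be
substitutions.

First, a regular extension $\sigma'$ has the same instances as $\sigma$. An
instance of $\sigma'$ is clearly one of $\sigma$. If $h$ is an instance of
$\sigma$, change its witness so that it takes the value $h(x)$ at $\sigma'(x)$,
for each $x\in\dom(\sigma')\setminus\dom(\sigma)$. These variables $\sigma'(x)$
are distinct and lie outside $\range(\sigma)$, so the result is a witness for
$h\in\inst_J(\sigma')$.

Suppose that (\ref{eq:order}) holds and that $g$ is a witness for
$h\in\inst_J(\sigma')$. By (\ref{eq:eval}), any valuation extending
$y\mapsto g(\tau(y))$ is a witness for $h\in\inst_J(\theta')$. This gives the
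inclusion.

Conversely, assume the inclusion for $J=T$. Take regular extensions $\sigma'$
and $\theta'$ over a common domain, and a $T$-valuation $h$ extending $\sigma'$.
Then $h$ is an instance of $\sigma'$, with witness $y\mapsto y$. Hence it is an
instance of $\theta'$. The restriction $\tau$ of a witness to $\range(\theta')$
satisfies $\sigma'=\theta'\tau$.
\end{proof}

Next we carry over to substitutions the measure that Reynolds \cite{Reynolds}
used for atoms. Define the \emph{weight} of $\sigma$ by
\[
  w(\sigma)=\|\sigma\|-|\range(\sigma)|,
  \qquad\text{where}\quad
  \|\sigma\|=\sum_{x\in\dom(\sigma)}\|\sigma(x)\|.
\]
It counts all symbol occurrences in the values of $\sigma$ except one occurrence
of each variable. So $w(\sigma)\geq0$, with equality iff $\sigma$ maps its
domain injectively into $\Var$. Regular extensions leave the weight unchanged,
which is why it can compare substitutions with different domains.

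\begin{lemma}\label{lm:weight}
If $\sigma$ and $\theta$ are substitutions and $\sigma\preceq\theta$, then
$w(\sigma)\geq w(\theta)$. If the weights are equal, then $\sigma\approx\theta$.
\end{lemma}

\begin{proof}
Take $\sigma'=\theta'\tau$ as in (\ref{eq:order}), with $\tau$ restricted to
$\range(\theta')$. Each $y\in\range(\theta')$ occurs at least once in the values
of $\theta'$, and each of its occurrences grows by $\|\tau(y)\|-1\geq0$ symbols
under $\tau$. Hence
\[
  \|\sigma'\|\ \geq\ \|\theta'\|+\|\tau\|-|\range(\theta')|
  \ =\ w(\theta')+\|\tau\|.
\]
Subtracting $|\range(\sigma')|=|\range(\tau)|$ gives
$w(\sigma)\geq w(\theta)+w(\tau)$. If $w(\sigma)=w(\theta)$, then $w(\tau)=0$,
so $\tau$ is a bijection from $\range(\theta')$ onto $\range(\sigma')$. Then
$\theta'=\sigma'\tau^{-1}$, and so $\theta\preceq\sigma$.
\end{proof}

\section{The isomorphism of the two lattices}\label{sc:iso}

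The three lemmas now give the theorem. As in \cite{K1}, we find the join of a
set among its upper bounds, using the fact that they are closed under
conjunction.

\begin{theorem}[Komara]\label{th:main}
The ordered sets $\Eqn/{\approx}$ and $\Sub/{\approx}$ are isomorphic complete
lattices. An isomorphism $\Phi$ is given by
\[
  \Phi(E_\approx)=\sigma_\approx
  \quad\text{iff}\quad
  \soln_J(E)=\inst_J(\sigma)\ \text{for every model $J$ of }\EQ.
\]
The greatest elements are $\True_\approx$ and $\varepsilon_\approx$, and the
least elements are $\False_\approx$ and $\bot$.
\end{theorem}

\begin{proof}
If $\sigma$ represents $E$ and $\theta$ represents $E'$, then by
Lemma~\ref{lm:order}
\[
  E\preceq E' \quad\text{iff}\quad \sigma\preceq\theta .
\]
So $\Phi$ is well defined and injective, and it preserves and reflects the
order. By Lemma~\ref{lm:rep} it is total and onto. The formulas $\True$ and
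$\False$ are greatest and least, and they are represented by $\varepsilon$ and
$\bot$. Moreover $E\wedge E'$ is a greatest lower bound of $E$ and $E'$, so any
two elements of $\Sub$ have a greatest lower bound as well.

It remains to show that every $S\subseteq\Sub$ has a least upper bound; the meet
of a set is then the join of its lower bounds. If $S\subseteq\{\bot\}$, take
$\bot$. Otherwise $S$ contains a substitution $\sigma$. By
Lemma~\ref{lm:weight}, every upper bound of $S$ is a substitution of weight at
most $w(\sigma)$. As $\varepsilon$ is an upper bound, there is an upper bound
$\theta$ of greatest weight. Let $\eta$ be any upper bound of $S$, and let $\mu$
be a greatest lower bound of $\theta$ and $\eta$. Then $\mu$ is again an upper
bound of $S$, so $w(\mu)\leq w(\theta)$. Since $\mu\preceq\theta$,
Lemma~\ref{lm:weight} gives $\theta\approx\mu\preceq\eta$. Thus $\theta$ is a
least upper bound of $S$.
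\end{proof}

The map $\Phi$ is the same as the one in \cite{K1}. There, a solved form
\[
  E\equiv(\exists\bar z)(x_1=s_1\wedge\dots\wedge x_n=s_n),
\]
whose $x_i$ are distinct free variables occurring in no $s_j$, is sent to
\[
  \sigma=\{x_1\leftarrow s_1,\dots,x_n\leftarrow s_n,\;
           y_1\leftarrow y_1,\dots,y_k\leftarrow y_k\},
\]
where $y_1,\dots,y_k$ are the other free variables of $E$. A valuation $h$
solves $E$ iff some $g$ satisfies $h(x_i)=g(s_i)$ and $h(y_j)=g(y_j)$ for all
$i$ and $j$. Hence $\sigma$ represents $E$.

\end{document}
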